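# A Short Convergence Proof for the Greedy Randomized Gauss-Seidel Method with Oblique Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

For the linear least squares problem whose coefficient matrix has full column rank and at least three columns, we give a short, self-contained proof of the convergence theorem of Li and Zhang for the greedy randomized Gauss-Seidel method with oblique direction. One monotonicity inequality replaces the lower estimates of the greedy threshold and also covers the initial step. For the unchanged method, the proof gives a bound on the expected error whose factors after the first are strictly smaller than theirs. An example attains the bound in each of the first three steps.

## Keywords

Oblique Direction, Linear Least Squares Problem, Gauss-Seidel Method, Chebyshev's Sum Inequality

## 1. Introduction

Consider the linear least squares problem

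$$\min_{\beta\in\mathbb R^n}\|y-X\beta\|_2^2, \tag{1}$$

with $y\in\mathbb R^m$ and a matrix $X\in\mathbb R^{m\times n}$ whose columns $X_1,\dots,X_n$ are linearly independent. Its solution $\beta_*$ is characterized by the normal equation

$$X^{\mathrm T}X\beta=X^{\mathrm T}y. \tag{2}$$

A Gauss-Seidel step for (2) picks an index $j$ and minimizes the objective along the coordinate vector $e_j$.

Following Strohmer and Vershynin [1], Leventhal and Lewis [2] drew $j$ with probability proportional to $\|X_j\|_2^2$ and obtained linear convergence in expectation. Bai and Wu [3] restricted the draw to indices whose normalized residuals reach a greedy threshold. Wang *et al.* [4] replaced $e_j$ by an oblique direction built from two consecutive indices, which helps when the columns are nearly parallel. Li and Zhang [5] joined these two ideas in the greedy randomized Gauss-Seidel method with oblique direction (GRGSO). Their main result, Theorem 5 of [5], bounds its expected error. Related methods that use two rows or two columns per step appear in [6] [7] [8].

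The proof in [5] first obtains three lemmas by expanding the iteration. It then bounds the threshold from below, separately for $k=1$ and $k>1$, and leaves the step $k=0$ to an analogous argument. The most economical analysis of this kind known to us is that of Su *et al.* [9] [10] for Kaczmarz methods. They observed that the threshold forces progress for every admissible index, so that no expectation is needed, and they improved the factors by raising the threshold. However, their treatment of the oblique step [10] still uses a lemma on vanishing residuals, a lemma with three cases to bound the threshold, an expansion of the squared error and a separate first step.

In this paper we use the sampling probabilities in place of the threshold. At every step, including the first, the probability of column $j$ is $\|X_j\|_2^2$ times a nondecreasing function of its normalized residual. This property bounds the expected progress in one chain of inequalities. For $X$ of full column rank and $n\ge3$, which the constants of [5] also require, we obtain Theorem 5 of [5] with smaller factors.

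The inequality we use is the classical step in the proof of Chebyshev's sum inequality [11]. The principle that residual-weighted sampling does at least as well as fixed sampling is also known; see Gower *et al.* [12], Steinerberger [13] and [14] [15]. Our contribution is to apply it to the thresholded GRGSO distribution, which removes the threshold estimates from the proof.

Section 2 fixes the notation and proves a basic lemma. Section 3 recalls the method and proves the theorem. Section 4 gives two exact examples, and Section 5 concludes.

## 2. Notation and Preliminaries

Throughout, $X$ has full column rank and $n\ge3$. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_F$ for the Frobenius norm and $\sigma>0$ for the smallest singular value of $X$. For an iterate $\beta_k$, put

$$z_k=X(\beta_*-\beta_k),\qquad s_k=X^{\mathrm T}(y-X\beta_k)=X^{\mathrm T}z_k,\qquad q_k^{(j)}=\frac{|s_k^{(j)}|^2}{\|X_j\|^2},$$

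where $s_k^{(j)}=X_j^{\mathrm T}z_k$ is the $j$th entry of $s_k$. The symbol $\mathbb E_k$ denotes expectation given the selected indices $j_1,\dots,j_k$.

The constants of [5] are

$$\Delta=\max_{i\ne j}\sin^2\angle(X_i,X_j),\qquad \gamma_1=\max_i\sum_{t\ne i}\|X_t\|^2,\qquad \gamma_2=\max_{i\ne j}\sum_{t\ne i,j}\|X_t\|^2.$$

We also set $\gamma_0=\|X\|_F^2$, $\gamma_k=\gamma_2$ for $k>2$, $\Delta_0=1$, and $\Delta_k=\Delta$ for $k\ge1$. The factors of [5] and the factors proved here are, respectively,

$$\zeta_k=1-\frac12\left(\frac1{\gamma_k}+\frac1{\|X\|_F^2}\right)\frac{\sigma^2}{\Delta_k},\qquad \rho_k=1-\frac{\sigma^2}{\Delta_k\gamma_k}\qquad(k\ge0).$$

**Lemma 1** For all $k\ge0$, we have $\|s_k\|\ge\sigma\|z_k\|$ and $0\le\rho_k\le\zeta_k$.

**Proof.** With $v=\beta_*-\beta_k$, the first claim follows from

$$\sigma\|z_k\|^2=\sigma v^{\mathrm T}s_k\le\sigma\|v\|\,\|s_k\|\le\|z_k\|\,\|s_k\|.$$

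Next, choose $c$ with $X_1-cX_2\perp X_2$. Then $\sigma^2\le\|X(e_1-ce_2)\|^2\le\Delta\|X_1\|^2\le\Delta_k\gamma_k$, so $\rho_k\ge0$. Finally, $\gamma_k\le\|X\|_F^2$ gives $\rho_k\le\zeta_k$. ∎

## 3. GRGSO Method

Table 1 recalls the method of Li and Zhang. The threshold $\tau_k$ is the quantity written $\delta_k\|s_k\|_2^2$ in [5].

**Table 1.** The GRGSO method of [5].

> **Input:** $X$, $y$, $\beta_0$ and the number of steps $l$. **Output:** $\beta_l$.
>
> 1. Draw $j_1=j$ with probability $\|X_j\|^2/\|X\|_F^2$, and put $\beta_1=\beta_0+\dfrac{s_0^{(j_1)}}{\|X_{j_1}\|^2}e_{j_1}$.
> 2. **For** $k=1,\dots,l-1$ **do**
> 3. Put $\tau_k=\dfrac12\left(\max_jq_k^{(j)}+\dfrac{\|s_k\|^2}{\|X\|_F^2}\right)$ and $V_k=\{j:q_k^{(j)}\ge\tau_k\}$.
> 4. Draw $j_{k+1}=j\in V_k$ with probability $|s_k^{(j)}|^2/N_k$, where $N_k=\sum_{i\in V_k}|s_k^{(i)}|^2$.
> 5. Put $w_k=e_{j_{k+1}}-\dfrac{X_{j_k}^{\mathrm T}X_{j_{k+1}}}{\|X_{j_k}\|^2}e_{j_k}$ and $h_k=X_{j_{k+1}}^{\mathrm T}Xw_k$.
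> 6. Put $\beta_{k+1}=\beta_k+\dfrac{s_k^{(j_{k+1})}}{h_k}w_k$.
> 7. **End for**

**Remark** If $s_k=0$, then $\beta_k=\beta_*$, and all later iterates are taken to be $\beta_*$. Otherwise $\|s_k\|^2\le\|X\|_F^2\max_jq_k^{(j)}$ shows that $V_k$ contains a maximizer of $q_k^{(j)}$, so $N_k>0$.

We need one lemma on a single step. Its content is known [4] [5], as is the interpretation of the step as an orthogonal projection [6] [10]. We prove it from the definitions.

**Lemma 2** Let $k\ge0$ and $s_k\ne0$. Then $\beta_{k+1}$ is well defined, $z_{k+1}\perp X_{j_{k+1}}$, and

$$\|z_{k+1}\|^2\le\|z_k\|^2-\frac{q_k^{(j_{k+1})}}{\Delta_k}. \tag{3}$$

If $k\ge1$, then also $j_{k+1}\ne j_k$ and $z_{k+1}\perp X_{j_k}$.

**Proof.** We use induction on $k$. If $k\ge1$, the preceding step gives $z_k\perp X_{j_k}$. Thus $j_k$ has probability zero in line 4, and $j_{k+1}\ne j_k$.

Let $Q$ be the orthogonal projector onto $X_{j_k}^{\perp}$, with $Q=I$ if $k=0$. Put $b=X_{j_{k+1}}$ and $u=Qb$. Independence of the columns and the definition of $\Delta_k$ give $0<\|u\|^2\le\Delta_k\|b\|^2$. Since $Q$ is symmetric and fixes $u$ and $z_k$, we have $b^{\mathrm T}u=\|u\|^2$ and $b^{\mathrm T}z_k=u^{\mathrm T}z_k$. For $k\ge1$ we have $Xw_k=u$ and $h_k=b^{\mathrm T}u>0$. Hence lines 1 and 6 both read

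$$z_{k+1}=z_k-\frac{b^{\mathrm T}z_k}{b^{\mathrm T}u}\,u=z_k-\frac{u^{\mathrm T}z_k}{\|u\|^2}\,u. \tag{4}$$

The first form gives $b^{\mathrm T}z_{k+1}=0$ and $Qz_{k+1}=z_{k+1}$, which are the two orthogonality claims. The second is an orthogonal projection, so $\|z_{k+1}\|^2=\|z_k\|^2-(b^{\mathrm T}z_k)^2/\|u\|^2$, and (3) follows. ∎

We can now prove the convergence theorem. The bound with the factors $\zeta_t$ in (5) is Theorem 5 of [5].

**Theorem 3** Let $X$ have full column rank and $n\ge3$. For every $y$, every $\beta_0$ and every $k\ge1$, the GRGSO iterates satisfy

$$\mathbb E\|X(\beta_k-\beta_*)\|^2\le\Big(\prod_{t=0}^{k-1}\rho_t\Big)\|X(\beta_0-\beta_*)\|^2\le\Big(\prod_{t=0}^{k-1}\zeta_t\Big)\|X(\beta_0-\beta_*)\|^2. \tag{5}$$

**Proof.** Fix $k\ge0$ and a history $j_1,\dots,j_k$ with $s_k\ne0$. Let $T$ be $\{1,\dots,n\}$ with the last $\min\{k,2\}$ selected indices removed. By Lemma 2, the removed indices are distinct and $s_k$ vanishes at them. Therefore $\sum_{j\in T}\|X_j\|^2\le\gamma_k$ and $j_{k+1}\in T$.

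By lines 1 and 4, the probability that $j_{k+1}=j$ is $\|X_j\|^2\varphi(q_k^{(j)})$, where

$$\varphi(x)=\frac1{\|X\|_F^2}\quad(k=0),\qquad \varphi(x)=\frac{x\,\mathbf 1_{\{x\ge\tau_k\}}}{N_k}\quad(k\ge1).$$

The function $\varphi$ is nonnegative and nondecreasing on $[0,\infty)$. In particular, $\varphi(x)(x-\mu)\ge\varphi(\mu)(x-\mu)$ for all $x,\mu\ge0$. Taking $\mu=\sigma^2\|z_k\|^2/\gamma_k$, we get

$$\begin{aligned}
\mathbb E_k\,q_k^{(j_{k+1})}-\mu
&=\sum_{j\in T}\|X_j\|^2\varphi(q_k^{(j)})\,(q_k^{(j)}-\mu)\\
&\ge\varphi(\mu)\sum_{j\in T}\|X_j\|^2(q_k^{(j)}-\mu)
\ \ge\ \varphi(\mu)\left(\|s_k\|^2-\mu\gamma_k\right)\ \ge\ 0,
\end{aligned} \tag{6}$$

where the last inequality uses Lemma 1. Now (3) gives

$$\mathbb E_k\|z_{k+1}\|^2\le\|z_k\|^2-\frac{\mu}{\Delta_k}=\rho_k\|z_k\|^2.$$

This also holds when $s_k=0$, since then $z_k=z_{k+1}=0$. Taking expectations and iterating proves (5), because $0\le\rho_t\le\zeta_t$. ∎

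**Remark** Inequality (6) replaces the two threshold estimates (10) and (11) of [5], the expectation computation that follows them, and the separate argument for $k=0$. The formula for $\tau_k$ was used only to ensure that $N_k>0$. Theorem 3 therefore holds for any thresholds $\tau_k\le\max_jq_k^{(j)}$ determined by the history. These include $\tau_k=0$ and the relaxed thresholds

$$\tau_k=\theta\max_jq_k^{(j)}+(1-\theta)\frac{\|s_k\|^2}{\|X\|_F^2},\qquad 0\le\theta\le1,$$

of the kind suggested in the conclusion of [5].

**Remark** Since $\gamma_k<\|X\|_F^2$ for $k\ge1$, we have

$$\rho_0=\zeta_0,\qquad \rho_k<\zeta_k\quad(k\ge1).$$

The gain is small when $n$ is large. Factors of the form $\rho_k$ are known for other selection rules. Remark 7 in the arXiv version of [4] gives one for unit columns sampled uniformly from $T$. Su *et al.* [10] obtain them along every run of a Kaczmarz method with a raised threshold and a greedy first step. Theorem 3 gives them in expectation for the original GRGSO rule.

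**Remark** The assumption $n\ge3$ makes $\gamma_2$ positive. For $n=2$, only the factors with index $0$ and $1$ are defined. The same proofs then give (5) for $k\le2$, and Lemma 2 gives $\beta_2=\beta_*$. For $n=1$, line 1 already gives $\beta_1=\beta_*$.

## 4. Numerical Examples

Both examples are computed exactly by hand, and neither is used in the proof. They take $X=I_n$ and $\beta_0=0$, so that $z_0=y$ and $\sigma=\Delta=1$. Each step sets the selected entry of $z_k$ to zero.

**Example 1** Let $n\ge3$ and $y=(1,\dots,1)^{\mathrm T}$. Every run has $\|z_k\|^2=n-k$ for $k\le n$, while

$$\rho_0=\frac{n-1}{n},\qquad\rho_1=\frac{n-2}{n-1},\qquad\rho_2=\frac{n-3}{n-2}.$$

Thus the first inequality in (5) is an equality for $k=1,2,3$.

**Example 2** Let $n=3$ and $y=(0,10,9)^{\mathrm T}$, and suppose that $j_1=1$. Then $z_1=y$ and $\tau_1=481/6<81$, so $V_1=\{2,3\}$. The choice $j_2=3$ gives $\|z_2\|^2/\|z_1\|^2=100/181$, which exceeds $\rho_1=1/2$. On average, however,

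$$\frac{\mathbb E_1\|z_2\|^2}{\|z_1\|^2}=\frac{2\cdot100\cdot81}{181^2}=\frac{16200}{32761}<\frac12.$$

Hence the one-step factor $\rho_1$ does not hold for every run of the original method, and it cannot be deduced from membership in $V_1$ alone.

## 5. Conclusion

For matrices of full column rank with at least three columns, the convergence theorem of Li and Zhang follows from the projection formula (4) and the monotonicity inequality (6). The argument treats the initial step and the greedy steps together, needs no lower bound on the threshold, and lowers every factor after the first. The resulting bound on the expected error is the same for all relaxation parameters in $[0,1]$, so choosing among them requires a finer analysis.
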